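# Order $k\log k$ Lower Bounds for Geometric $k$-Clustering at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric $k$-clustering has approximation schemes in arbitrary dimension. At fixed accuracy, the known lower bounds on the exponent of their running time, on the size of a coreset, and on the number of samples needed to learn good centers are all linear in $k$. We raise all three to $k\log k$, the first one conditionally. The results hold for a sufficiently small constant $\epsilon$, in the binary cube with Hamming distance, and in $\mathbb R^d$ with $L^p$ distance or its square, for every fixed $1\le p<\infty$. In particular, they hold for Euclidean $k$-means and $k$-median.

More specifically, we reduce gap vertex cover in bounded degree graphs on $N$ vertices to $(1+\epsilon)$-approximate clustering with only $k=O(N/\log N)$ centers. If the randomized Gap Exponential Time Hypothesis holds, then time $k^{\Omega(k)}$ is necessary. We give a matching algorithm. Under that hypothesis, polynomial time approximation schemes for $n$ points therefore exist for $k=O(\log n/\log\log n)$ and not for $k=\omega(\log n/\log\log n)$.

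With no complexity assumption, we show that weighted subsets that are $\epsilon$-coresets may need $\Omega(k\log k)$ points. We also show that $\Theta(k\log k)$ samples are necessary and sufficient to cluster a distribution on the unit ball with additive error $\epsilon$. All three lower bounds come from one configuration of points, built from algebraic geometry codes.

## 1 Introduction

Let $X$ be a multiset of $n$ points, and suppose that we want a set $C$ of $k$ centers, placed anywhere in the ambient space, that minimizes
$$\sum_{x\in X}\operatorname{cost}(x,C),\qquad\text{where}\quad \operatorname{cost}(x,C)=\min_{c\in C}\|x-c\|^z .$$
A *setting* is either the binary cube with Hamming distance and $z=1$, or $\mathbb R^d$ with the $L^p$ norm and $z\in\{1,2\}$. Here $1\le p<\infty$ is fixed, and the dimension is part of the input.

Ostrovsky and Rabani [22] gave polynomial time approximation schemes for fixed $k$ in the cube, in $L^1$, in $L^2$, and for squared $L^2$ distance. They describe a center by logarithmically many bits and enumerate over the descriptions. For unrestricted $k$, Euclidean $k$-means is APX-hard [1]. This leaves the question of how many clusters an approximation scheme can afford. The answer depends on how many bits have to be guessed for each center.

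Later schemes removed $n$ from the exponent [19, 12, 11]. For fixed $\epsilon$, the best Euclidean ones guess $O(\log k)$ bits per center and run in time $k^{O(k)}\operatorname{poly}(n,d)$. One could hope that a constant number of bits suffices. Dynamic programming over subsets clusters $n$ points in $2^{O(n)}$ steps, so it would be enough to replace the data by $O(k)$ weighted points. We show that this cannot be done with a coreset or with a uniform sample, and that the choice of a single center can encode $\Omega(\log k)$ bits of the solution to an NP-hard problem. In every setting, for a sufficiently small constant $\epsilon>0$, we prove the following.

- **Time.** Gap vertex cover in bounded degree graphs on $N$ vertices reduces, in randomized polynomial time, to $(1+\epsilon)$-approximate clustering with $k=\Theta(N/\log N)$ (Theorem 7). Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), the problem needs time $k^{\Omega(k)}$, and has no polynomial time algorithm for $k=\omega(\log n/\log\log n)$ (Corollary 8). Time $k^{O(k)}\operatorname{poly}(n,d)$ suffices (Theorem 12).
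- **Coresets.** Unconditionally, some inputs have no $\epsilon$-coreset with $o(k\log k)$ points (Theorem 9). A coreset here is a weighted subset of the input.
- **Samples.** Unconditionally, $\Theta(k\log k)$ samples are necessary and sufficient to cluster an unknown distribution on the unit ball with additive error $\epsilon$ (Theorem 10 and Corollary 13).

Refutations of the Exponential Time Hypothesis have recently been claimed (see the discussion in [4]), and we have not examined them. If they are correct, then Gap-ETH fails and Corollary 8 is void. The reduction and all the other results are unaffected. We also note that our constant $\epsilon$ is tiny, and that we prove no matching upper bound for coresets.

For fixed $\epsilon$, the standard reduction from vertex cover [1] spends one center on each vertex of the cover, so it gives time $2^{\Omega(k)}$ under Gap-ETH. Cohen-Addad, Karthik, Saulpic, and Schwiegelshohn [5] let one center represent many vertices, but the gap shrinks in proportion to their number. Building on this idea, Karthik and Minzer [18] rule out time $2^{(k/\epsilon)^{1-\beta}}$ under a weaker hypothesis than ours. Our reduction lets a center represent $\Theta(\log N)$ vertices and keeps a constant gap.

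For Euclidean coresets, the upper bounds at fixed $\epsilon$ are $k\operatorname{polylog}k$, and the lower bounds of Cohen-Addad, Larsen, Saulpic, and Schwiegelshohn [6] and of Huang, Li, and Wu [16] are linear in $k$. The same gap separates the sample lower bound of Bartlett, Linder, and Lugosi [3] from the upper bound of Fefferman, Mitter, and Narayanan [10]. A factor of $\log k$ is known to appear in the VC dimension of unions of $k$ halfspaces [7]. Approximate clustering, however, only sees distances that differ by a constant factor.

Our construction consists of points and *lines*, where a line is a set of $s=\Theta(\log N)$ points. Every set $W$ of points can be covered by about $|W|/s$ lines, and each line is a cheap cluster. On the other hand, no center anywhere in the space serves many more than $s$ points at nearly the same price. The two requirements pull in opposite directions. The first forces polynomially many lines through a typical point, and in simple constructions the neighbors of that point then contain a huge cheap cluster.

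We avoid this by using lines $y=at+b$ in which $a,b,t,y$ are words of algebraic geometry codes, and the slope $a$ must be close to a fixed word. Dumer, Micciancio, and Sudan [9] used such codes to place exponentially many codewords in a ball of radius below the minimum distance, and Karthik and Manurangsi [17] applied this to closest pair problems. A related use of number fields, to test point-line incidence with constant communication, is due to Goh and Hatami [14]. We turn words into vectors with a version of the random map of [20, 22], and we move between settings by adding noise.

## 2 Lines in Hamming Space

**Notation.** The product of two words in $\mathbb F_Q^m$ is taken coordinatewise. Distances in this section are Hamming distances.

We use the one-point codes of the tower of Garcia and Stichtenoth [13], which are constructed efficiently in [25].

**Lemma 1 ([13, 25]).** Let $Q$ be a power of $16$, let $g$ be a positive power of $\sqrt Q$, and let $m=(\sqrt Q-1)g$. There are linear codes $L_0\subseteq\dots\subseteq L_{m-1}\subseteq\mathbb F_Q^m$, computable in time $\operatorname{poly}(m)$, with the following properties. The code $L_r$ has dimension at least $r-g+1$ and minimum distance at least $m-r$. If $r+r'<m$, then the product of a word of $L_r$ and a word of $L_{r'}$ lies in $L_{r+r'}$.

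The next lemma is the core of the paper.

**Lemma 2.** For every $0<\eta\le 1/100$ there is a $Q$ such that the following holds for all sufficiently large $m$ as in Lemma 1, and all $2\le s\le m$. Put $\ell=m/Q^{1/4}$. In time $2^{O(m)}$ one can construct a set $V$ of at most $sQ^m$ *items*, each labeled by a word of $\mathbb F_Q^m$, and a family of $s$-subsets of $V$, called *lines*, such that:

1. Every item lies on the same number $T\ge Q^{\eta\ell/2}$ of lines, and two lines share at most one item.
2. Two items on a line are at distance at most $\ell$.
3. Any two distinct items are at distance at least $(1-2\eta)\ell$.
4. Call two distinct items *near* if their distance is at most $1.02\ell$. If two items are near, then at most $s$ items are near both.

**Proof.** In this proof, $o(\ell)$ denotes a quantity whose ratio to $\ell$ can be made arbitrarily small by taking first $Q$ and then $m$ large. Thus $g=o(\ell)$. Since $(m/j)^j\le\binom mj\le(em/j)^j$, we have
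$$\binom mj=Q^{j/4+o(\ell)}\qquad\text{for } j\le 2\ell. \tag{1}$$
Put $r=m-\lceil(5/4-\eta)\ell\rceil$, and let $A=L_r$, $Y=L_{r+2g}$, and $Y'=L_{r+4g}$. All three codes have minimum distance at least
$$D=m-r-4g=(5/4-\eta)\ell-o(\ell).$$
Choose distinct words $t_1,\dots,t_s\in L_{2g}$. This is possible because $|L_{2g}|>Q^g\ge m$. For $i\ne j$, the word $t_i-t_j$ has at most $2g$ zeros.

Let $w\in\mathbb F_Q^m$ be a word to be chosen below. Put $V=\{1,\dots,s\}\times Y$, and label the item $(i,y)$ by $y-t_iw$. Call $a\in A$ a *slope* if its distance from $w$ is exactly $\ell$, and let $T$ be the number of slopes. For every slope $a$ and every $b\in Y$ there is a line
$$\{(i,\,at_i+b):\ 1\le i\le s\}.$$
Its labels are $b+t_i(a-w)$, which gives property 2. Every item lies on exactly one line of each slope. If lines with slopes $a\neq a'$ shared two items, then $(a-a')(t_i-t_j)=0$ for some $i\ne j$. This is impossible because $D>2g$.

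Now draw $w$ uniformly at random. Let $t$ be a fixed word with at most $4g$ zeros, and let $I,I'$ be fixed sets of coordinates. Consider the ordered pairs of distinct words $f,f'\in Y'$ such that $tw=f$ outside $I$ and $tw=f'$ outside $I'$. We claim that their expected number is at most
$$Q^{|I|+|I'|-2D+4g+2}. \tag{2}$$
By the Singleton bound, there are at most $Q^{m-D+1}$ choices for $f$. There are at most $Q^{|I\cup I'|-D+1}$ choices for $f-f'$, which is nonzero and supported on $I\cup I'$. Each choice prescribes at least $m-|I\cap I'|-4g$ coordinates of $w$. This proves (2).

*Many slopes.* By (1), $\mathbb E\,T=|A|\binom m\ell(Q-1)^\ell Q^{-m}\ge Q^{\eta\ell-o(\ell)}$. By (2), with $t$ the all-ones word,
$$\mathbb E\,T(T-1)\le\binom m\ell^2Q^{2\ell-2D+4g+2}=Q^{2\eta\ell+o(\ell)}.$$
By the Paley-Zygmund inequality, $T\ge\frac12\mathbb E\,T\ge Q^{\eta\ell/2}$ with probability at least $Q^{-o(\ell)}$.

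*No short distances.* Items with the same index are at distance at least $D>1.02\ell$. If items with indices $i\ne j$ violate property 3, then $(t_i-t_j)w$ is within distance $h=\lfloor(1-2\eta)\ell\rfloor$ of $Y$. For fixed $i,j$, this has probability at most
$$\binom mh|Y|\,Q^{-(m-h-2g)}\le Q^{-3\eta\ell/2+o(\ell)}.$$

*Triangles.* Three pairwise near items have distinct indices. Write them as $(1,y_1),(2,y_2),(3,y_3)$. Let $I$ be the set of coordinates where the first and second labels differ, and let $I'$ be the set where the first and third differ. The second and third labels differ on all of $I\triangle I'$, so
$$|I\cup I'|=\tfrac12\left(|I|+|I'|+|I\triangle I'|\right)\le1.53\ell .$$
Put $t=(t_1-t_2)(t_1-t_3)$, $f=(t_1-t_3)(y_1-y_2)$, and $f'=(t_1-t_2)(y_1-y_3)$. Then $f,f'\in Y'$, and $tw$ equals $f$ outside $I$ and $f'$ outside $I'$. There are at most $\binom m{\lfloor1.53\ell\rfloor}4^{1.53\ell}$ choices for $(I,I')$. By (1) and (2), the probability that some triangle with these indices has $f\ne f'$ is at most
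$$Q^{(0.3825+2.04-2.5+2\eta)\ell+o(\ell)}\le Q^{-\ell/20}.$$
The equation $f=f'$ determines $y_3$ from $y_1$ and $y_2$, again because $D>2g$. So if it holds for all triangles, then a near pair has at most one common near item of each index. This is property 4.

There are only $Q^{o(\ell)}$ pairs and triples of indices. Hence property 3 or 4 fails with probability at most $Q^{-\eta\ell}$, which is less than the probability of having many slopes. So a good $w$ exists, and exhaustive search finds it. ■

**Covering by lines.** Fix $\eta$, and let $N$ be large. Apply Lemma 2 with the largest admissible $m$ such that $mQ^m\le N^{0.1}$. Then $m=\Theta(\log N)$ and $T\ge N^{\Omega(1)}$. Let $s=\lfloor c_0\log N\rfloor$ for a small constant $c_0>0$, and round $N$ up to a multiple of $|V|$. A *placement* is a bijection from $[N]=\{1,\dots,N\}$ to $N/|V|$ disjoint copies of $V$. It turns every line of every copy into a subset of $[N]$.

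**Lemma 3.** There are constants $c_0$ and $J$, depending only on $\eta$, such that $J$ independent random placements have the following property with probability $1-o(1)$. Every $W\subseteq[N]$ is covered by at most $(|W|+\eta N/2)/s$ of their lines.

**Proof.** Let $\beta=\eta/8$, and let $\pi_0\le\beta^2$ be a sufficiently small constant. Choose $c_0$ so that $s\le m$ and $\pi_0^s\ge T^{-1/2}$. Call a line *rich* for a set of size $\pi N$ if it contains at least $(1-\beta)s$ of its elements when $\pi\ge\pi_0$, or at least $\sqrt\pi s$ of them when $\pi<\pi_0$.

It suffices to show that every nonempty set has a rich line. Indeed, repeatedly removing a rich line then exhausts $W$, and the number of lines used is at most
$$\frac{|W|}{(1-\beta)s}+\sum_{1\le i\le\pi_0N}\frac1{s\sqrt{i/N}}\le\frac{|W|+2\beta N+2\sqrt{\pi_0}N}s\le\frac{|W|+\eta N/2}{s} .$$
The case $\pi\le s^{-2}$ is trivial.

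Let $R$ contain each of the $N$ items of one placement independently with probability $\pi$, where $\pi N$ is an integer. Let $0<\theta<1$, and let $1\le\lambda\le s$ be an integer with $\pi^\lambda\ge T^{-1/2}$. Pick lines one at a time, as long as some line contains at least $\theta\lambda$ uncovered elements of $R$. Let $R'$ be the part of $R$ that is covered at the end. We claim that
$$\mathbb E|R'|\ge(1-\theta)^2(1-T^{-1/2})\,\pi N. \tag{3}$$
Let $\deg v$ count the pairs $(L,I)$ in which $L$ is a line, $v\in I\subseteq L\cap R$, and $|I|=\lambda$. Every such $I$ has at least $(1-\theta)\lambda$ elements in $R'$. Therefore $\sum_{v\in R'}\deg v\ge(1-\theta)\sum_v\deg v$. Put $h=\binom{s-1}{\lambda-1}$. By property 1 of Lemma 2,
$$\mathbb E\deg v=Th\pi^\lambda,\qquad \mathbb E(\deg v)^2\le Th^2\pi^\lambda+T^2h^2\pi^{2\lambda-1}.$$
By Cauchy-Schwarz, $\mathbb E|R'|\ge(1-\theta)^2\left(\mathbb E\sum_v\deg v\right)^2/\,\mathbb E\sum_v(\deg v)^2$, and (3) follows.

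The event $|R|=\pi N$ has probability at least $1/(N+1)$. Conditioned on it, $R$ is distributed as the image of a fixed set of size $\pi N$ under a random placement. We consider two cases.

*Case 1: $\pi\ge\pi_0$.* Let $F(R)$ be the maximum, over families $\mathcal L$ of lines, of $|R\cap\bigcup\mathcal L|-(1-\beta)s|\mathcal L|$. Take $\lambda=s$ and $\theta=1-\beta/2$. The lines picked above show that $F(R)\ge\beta|R'|/2$, so $\mathbb EF=\Omega(N)$ by (3). Adding or removing an element changes $F$ by at most $1$. By the bounded differences inequality, $\Pr[F=0]\le e^{-\Omega(N)}$. If $F>0$, then there is a rich line. So a fixed set has no rich line in any of the $J$ placements with probability $e^{-\Omega(JN)}$. For $J$ large, we can take a union bound over all $2^N$ sets.

*Case 2: $s^{-2}<\pi<\pi_0$.* Take $\lambda=\lceil\pi^{1/4}s\rceil$, $j=\lfloor\pi^{-1/16}\rfloor$, and $\theta=1/(24j)$. Then $\pi^\lambda\ge e^{-3s}\ge T^{-1/2}$, and (3) gives $\mathbb E|R\setminus R'|\le3\theta\pi N=\pi N/(8j)$. Let $\mathcal A$ be the family of sets that can be covered, except for $\pi N/(4j)$ elements, by at most $4\pi N/(\theta\lambda)$ lines. Markov's inequality, applied to $|R\setminus R'|$ and to $|R|$, gives $\Pr[R\in\mathcal A]\ge1/4$.

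We use Talagrand's inequality for control by several points [26, Theorem 3.1.1]. It implies that, except with probability $j^{-t}\Pr[R\in\mathcal A]^{-j}$, all but $t$ elements of $R$ lie in the union of some $j$ members of $\mathcal A$. Take $t=\pi N/4$. If this event occurs and $|R|=\pi N$, then half of $R$ is covered by $4j\pi N/(\theta\lambda)$ lines. One of them contains at least
$$\frac{\theta\lambda}{8j}\ge\frac{\pi^{3/8}s}{192}\ge\sqrt\pi s$$
elements of $R$. So a fixed set has no rich line in one placement with probability at most $(N+1)4^jj^{-\pi N/4}\le\pi^{\pi N/100}$. There are at most $\pi^{-2\pi N}$ sets of size $\pi N$. For $J\ge300$, a union bound over the sets and their sizes completes the proof. ■

## 3 Clustering in Euclidean Space

In Sections 3 to 5 norms are normalized, so that $\|x\|_p^p$ is the average of $|x_j|^p$ over the coordinates. The same applies to inner products and to Hamming distance. Implied constants may depend on every parameter that is fixed while $N\to\infty$.

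**Lemma 4.** Fix $\Delta$ and $0<\eta\le1/100$. Let $J$ and $s$ be as in Lemma 3, and put $a_1=2J-\exp(-1)$. Given a graph $([N],E)$ of maximum degree $\Delta$, a randomized polynomial time algorithm outputs a set $E'\subseteq E$ and integer vectors $u_e\in[-2J,2J]^N$ for $e\in E'$. With probability $1-o(1)$, we have $|E\setminus E'|=o(N)$ and:

1. For every $W\subseteq[N]$ there are at most $(|W|+\eta N)/s$ centers in $[-1,1]^N$ such that every $e\in E'$ that touches $W$ has $\|u_e-c\|_2^2\le a_1+2\eta$ for one of these centers $c$.
2. For every $c$, only $O(1)$ edges of $E'$ have $\|u_e-c\|_2^2\le a_1-2\eta$.
3. For every $c$ and $\delta\ge0$, every set $H\subseteq E'$ of edges with $\|u_e-c\|_2^2\le a_1+\delta$ has a vertex cover of size at most $s+800(\delta+2\eta)|H|+O(1)$.

**Proof.** Add isolated vertices so that $|V|$ divides the number of vertices. Draw $J$ placements, each onto its own copies of $V$. Every edge now has $2J$ items, one for each endpoint and each placement. We delete edges to ensure the following.

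- (a) The items of an edge lie in distinct copies.
- (b) Two disjoint edges have at most one copy in common.
- (c) If three pairwise disjoint edges pairwise have a copy in common, then it is the same copy.

Two given vertices fall in the same copy of a given placement with probability $O(|V|/N)$, even conditioned on the positions of a few other vertices. A violation of (a) requires one such coincidence. Among edges that satisfy (a), a violation of (b) requires two, on four distinct items. Among edges that satisfy (a) and (b), a violation of (c) requires three, on six distinct items. The expected numbers of violations are therefore $O(|V|)$, $O(|V|^2)$, and $O(|V|^3)$. As $|V|\le N^{0.1}$, with probability $1-o(1)$ only $o(N)$ edges take part in a violation. Let $E'$ consist of the others.

Next we define a random sign for every item. Independently for each copy, select each of the $m$ coordinates with probability $1/\ell$. Draw a random function $\mathbb F_Q\to\{\pm1\}$ for each selected coordinate, and one more random sign. The sign of an item is the product of this last sign and the values of these functions on its label. Items in different copies have correlation $0$. Items at distance $h$ in one copy have correlation $(1-1/\ell)^h=\exp(-h/\ell)+o(1)$.

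Let $\varphi(v)\in\{\pm1\}^N$ list the signs of the item $v$ in $N$ independent trials. With probability $1-o(1)$, all inner products are within $o(1)$ of the correlations. Let $u_e$ be the sum of $\varphi(v)$ over the items of $e$. By (a), $\|u_e\|_2^2=2J+o(1)$.

Put $\gamma=\exp(-1)$. By Lemma 2, up to $o(1)$, the inner product of two distinct items lies in $[0,\gamma+\eta]$. It is at least $\gamma$ if they are on a line. It is at most $\gamma-1/200$ unless they are near items of one copy.

For claim 1, cover $W$ by lines using Lemma 3. For each line take the mean $c$ of its vectors $\varphi(v)$. Then $\|c\|_2^2\le\gamma+\eta+o(1)$. If an endpoint of $e$ is on the line, then $\langle u_e,c\rangle\ge\gamma-o(1)$. Hence $\|u_e-c\|_2^2\le a_1+\eta+o(1)$.

For the other claims, call two edges *near* if they are disjoint and have near items in a common copy. Given a nonempty $H\subseteq E'$, let $\nu$ be the fraction of pairs in $H\times H$ that are not near. By (a) and (b), at most one pair of items contributes more than $o(1)$ to the inner product of two disjoint edges. At most $2\Delta|H|$ pairs of edges are not disjoint. So the mean of $\{u_e:e\in H\}$ has squared norm at most $\gamma+\eta-\nu/200+o(1)+O(1/|H|)$. The mean is the best center, so for every $c$,
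$$\frac1{|H|}\sum_{e\in H}\|u_e-c\|_2^2\ge a_1-\eta+\frac\nu{200}-o(1)-O(1/|H|).$$
This gives claim 2. For $H$ as in claim 3, it gives $\nu\le200(\delta+2\eta)+O(1/|H|)$.

It remains to cover $H$ by $s+4\nu|H|$ vertices. We may assume that $\nu<1/4$. Some $e\in H$ is near all but $\nu|H|$ edges of $H$. At least half of the edges of $H$ are near all but $2\nu|H|$ edges of $H$, so one of them, $f$, is near $e$. Then all but $3\nu|H|$ edges of $H$ are near both $e$ and $f$.

By (a), (b), and (c), each such edge has an item in the copy common to $e$ and $f$, and that item is near their two items there. By property 4 of Lemma 2, there are at most $s$ such items. The vertices placed on them cover all these edges. We add one vertex for each remaining edge. ■

## 4 Other Metrics

Under enough noise, every one of our distance functions is approximately quadratic. A similar linearization takes Euclidean $k$-means to $k$-median in [18].

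**Lemma 5.** Fix a setting, an integer $B$, and $\eta>0$. There are constants $a_0,b>0$ such that, given integer vectors $u_1,\dots,u_n\in[-B,B]^d$, one can compute in polynomial time points $x_1,\dots,x_n$ of the setting, of norm at most $2$, with the following properties.

1. For every $c\in[-B,B]^d$ there is a $c'$ such that $\|x_i-c'\|^z\le a_0+b(\|u_i-c\|_2^2+\eta)$ for all $i$.
2. For every $c'$ there is a $c$ such that $\|x_i-c'\|^z\ge a_0+b(\|u_i-c\|_2^2-\eta)$ for all but $O(1)$ indices $i$.

**Proof.** We begin with $L^p$. The function $F(y)=\frac12\int_{-1}^1|y+\xi|^p\,d\xi$ is even and convex. For $|y|\le1/2$,
$$F(y)=\frac{(1+y)^{p+1}+(1-y)^{p+1}}{2(p+1)}=\frac1{p+1}+\frac p2y^2+O(y^4).$$
So for small $t>0$, and for every vector $y$ with entries in $[-2B,2B]$,
$$\big(\operatorname{avg}_jF(ty_j)\big)^{z/p}=a_0+b\|y\|_2^2+O(t^4), \tag{4}$$
where $a_0=(p+1)^{-z/p}$ and $b=a_0z(p+1)t^2/2$. Fix a power of two $t\le1/(4B)$ for which the error in (4) is at most $b\eta/2$.

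Let $\zeta>0$ be sufficiently small compared with $b\eta$. Let $\Gamma=\{\pm1/G,\pm3/G,\dots,\pm(G-1)/G\}$, where $G\ge\max\{1/t,1/\zeta\}$ is a power of two. Take $G$ so large that $\operatorname{avg}_{\sigma\in\Gamma}|y+\sigma|^p$ is within $\zeta$ of $F(y)$ for all $|y|\le3$. Let $\xi_1,\dots,\xi_n$ be pairwise independent and uniform in $\Gamma$, on a uniform sample space $\Omega$ of polynomial size. The point $x_i$ has the coordinates
$$x_i(j,\omega)=tu_i(j)+\xi_i(\omega),\qquad j\le d,\ \omega\in\Omega .$$
Claim 1 follows from (4), with $c'(j,\omega)=tc(j)$.

For claim 2, clip the entries of $c'$ to $[-2,2]$. This increases no distance. For an integer $v\in[-B,B]$ and for $\sigma\in\Gamma$, put
$$h_{i,v,\sigma}(j,\omega)=\mathbf 1[u_i(j)=v]\,\big(\mathbf 1[\xi_i(\omega)=\sigma]-1/G\big).$$
Then
$$\|x_i-c'\|_p^p-\operatorname{avg}_{j,\omega,\sigma}|tu_i(j)+\sigma-c'(j,\omega)|^p=\sum_{v,\sigma}\big\langle h_{i,v,\sigma},\,|tv+\sigma-c'|^p\big\rangle .$$
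For fixed $v$ and $\sigma$, the vectors $h_{i,v,\sigma}$ are orthogonal and have norm at most $1$. By Bessel's inequality, the right side is at most $\zeta$ in absolute value for all but $O(1)$ indices $i$. Apart from these exceptions,
$$\|x_i-c'\|_p^p\ge\operatorname{avg}_{j,\omega}F\big(tu_i(j)-c'(j,\omega)\big)-2\zeta .$$
Clipping $c'$ further to $[-tB,tB]$ does not increase the right side. Let $c(j)$ be the average over $\omega$ of the clipped values of $c'(j,\omega)/t$. Claim 2 follows from (4) and the convexity of the square.

For the cube, take $p=z=1$ and write every coordinate in unary. The coordinates are multiples of $1/G$ in $[-2,2]$, so this scales all distances by one constant. For claim 1, round $c'$ to multiples of $1/G$. For claim 2, sort the bits in each unary block of the center. This increases no distance and yields the encoding of a center in $L^1$. ■

**Theorem 6.** Fix a setting, $\Delta$, and $0<\eta\le1/100$. There are constants $a,b,c_0>0$ such that the following holds with $s=\lfloor c_0\log N\rfloor$. Given a graph $([N],E)$ of maximum degree $\Delta$, a randomized polynomial time algorithm outputs a set $E'\subseteq E$ and points $x_e$ of norm at most $2$, for $e\in E'$. With probability $1-o(1)$, we have $|E\setminus E'|=o(N)$ and:

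1. For every $W\subseteq[N]$ there is a set $C$ of at most $(|W|+\eta N)/s$ centers such that $\operatorname{cost}(x_e,C)\le a+b\eta$ whenever $e$ touches $W$.
2. For every set $C$ of centers, only $O(|C|)$ edges have $\operatorname{cost}(x_e,C)<a-b\eta$.
3. For every $C$ and every $\delta\ge\eta$, the edges with $\operatorname{cost}(x_e,C)\le a+b\delta$ have a vertex cover of size at most $s|C|+1600\,\delta|E|+O(|C|)$.

**Proof.** Apply Lemmas 4 and 5 with $\eta/4$ in place of $\eta$ and with $B=2J$. Put $a=a_0+ba_1$. Claim 1 is immediate. For the other claims, assign every edge to its closest center, and set aside the $O(|C|)$ exceptions allowed by Lemma 5.

An edge of cost below $a-b\eta$ has squared distance below $a_1-\eta/2$ from the corresponding Euclidean center. So claim 2 follows from claim 2 of Lemma 4. An edge of cost at most $a+b\delta$ has squared distance at most $a_1+\delta+\eta/4$. By claim 3 of Lemma 4, the set $H$ of such edges assigned to one center is covered by $s+1600\delta|H|+O(1)$ vertices. Summing over the centers gives claim 3. ■

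## 5 Lower Bounds

Given $C$ and $\delta$, we call an edge or its point *cheap* if its cost is at most $a+b\delta$.

**Running time.** In $(\Delta,\kappa)$-*gap vertex cover*, the input is an $N$-vertex graph of maximum degree $\Delta$ and an integer $v\le N$. The task is to distinguish graphs with a vertex cover of size $v$ from graphs with no vertex cover of size less than $v+\kappa N$.

**Theorem 7.** For every setting and all $\Delta\ge1$ and $0<\kappa<1$, there is an $\epsilon>0$ with the following property. There is a randomized polynomial time reduction from $(\Delta,\kappa)$-gap vertex cover on $N$ vertices to $(1+\epsilon)$-approximate $k$-clustering of $O(N)$ points, with $k=\Theta(N/\log N)$.

**Proof.** Put $\delta=\kappa/(4000\Delta)$ and $\eta=\delta\kappa/(4\Delta)$. Apply Theorem 6, and let $k=\lfloor(v+\eta N)/s\rfloor$. If there is a vertex cover of size $v$, then the optimum is at most $|E'|(a+b\eta)$.

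Suppose that every vertex cover has size at least $v+\kappa N$, and consider any $k$ centers. Since $|E|\le\Delta N/2$ and $k=o(N)$, the cheap edges and the edges outside $E'$ are covered by $v+\eta N+\kappa N/5+o(N)$ vertices. So at least $\kappa N/2$ edges of $E'$ are not cheap. The total cost is then at least
$$|E'|(a-b\eta)+b\delta\kappa N/2-o(N)\ \ge\ |E'|(a+b\eta)+b\delta\kappa N/4-o(N).$$
As $|E'|=O(N)$, the two cases differ by a constant factor. ■

Randomized Gap-ETH [8, 21] asserts that, for some constant fraction, randomized algorithms need time $2^{\Omega(N)}$ to distinguish satisfiable 3-CNF formulas with $N$ variables and $O(N)$ clauses from those in which every assignment violates that fraction of the clauses. The linear size reductions of [23] carry this problem to $(\Delta,\kappa)$-gap vertex cover, for some constants $\Delta$ and $\kappa$. Thus, whether or not the hypothesis is true, an approximation scheme with running time $2^{O_\epsilon(k)}\operatorname{poly}(n,d)$ would solve this problem in time $2^{O(N/\log N)}$.

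**Corollary 8.** Assume randomized Gap-ETH. In every setting there are constants $\epsilon,\mu>0$ such that no randomized algorithm finds a $(1+\epsilon)$-approximate $k$-clustering in time $k^{\mu k}\operatorname{poly}(n,d)$. If $k(n)=\omega(\log n/\log\log n)$, then none does so in polynomial time on the instances with $k\le k(n)$.

**Proof.** In Theorem 7 we have $k\log k=O(N)$, which gives the first claim. For the second, fix any $\mu'>0$ and replicate all points equally until $n=\Theta(2^{\mu'N})$. Then $k(n)=\omega(N/\log N)$, so $k\le k(n)$ for large $N$. A polynomial time algorithm would run in time $2^{O(\mu'N)}$, and $\mu'$ is arbitrary. ■

**Coresets.** An $\epsilon$-*coreset* of $X$ is a subset with nonnegative weights whose weighted cost is within a factor of $1\pm\epsilon$ of the cost of $X$, for every set of at most $k$ centers.

For the next two theorems, apply Theorem 6 to a perfect matching on $N$ vertices, with $\delta=1/16000$ and $\eta=\delta/100$. Fix a successful outcome. It is a set $X$ of $N/2-o(N)$ points with three properties.

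- (i) Every $S\subseteq X$ is served at cost at most $a+b\eta$ per point by at most $(|S|+\eta N)/s$ centers.
- (ii) For any $k=O(N/s)$ centers, only $o(N)$ points have cost below $a-b\eta$.
- (iii) For any $k=O(N/s)$ centers, at most $sk+N/20+o(N)$ points are cheap.

For fixed $\theta\in(0,1)$, every large $k$ equals $\lfloor\theta N/s\rfloor$ for some even $N=\Theta(k\log k)$. This is because the expression is unbounded and grows by at most $1$ when $N$ grows by $2$.

**Theorem 9.** In every setting there is an $\epsilon>0$ such that, for all large $k$, some input has only $\epsilon$-coresets of size $\Omega(k\log k)$.

**Proof.** Let $k=\lfloor(1/10+\eta)N/s\rfloor$, and suppose that $S$ is an $\epsilon$-coreset of $X$ with at most $N/10$ points. A single distant center shows that the total weight of $S$ is at most $(1+2\epsilon)|X|$. (In the cube, append zero coordinates to make room for such a center, without renormalizing. This preserves (i) to (iii).)

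Take the centers that (i) provides for $S$. The weighted cost of $S$ is at most $(1+2\epsilon)|X|(a+b\eta)$. By (iii), at most half of the points of $X$ are cheap. By (ii), the cost of $X$ is then at least $|X|(a-b\eta+b\delta/2-o(1))$. For a small enough constant $\epsilon$, this is a contradiction. ■

**Samples.** A *learner* receives independent samples from an unknown distribution on the unit ball (or on the cube) and outputs $k$ centers. Its *error* is the expected cost of a fresh point under these centers, minus the least expected cost under any $k$ centers.

**Theorem 10.** In every setting there are constants $\epsilon,\mu>0$ such that the following holds for all large $k$, in dimension $\operatorname{poly}(k)$. For every learner that uses at most $\mu k\log k$ samples, there is a distribution on which its error exceeds $\epsilon$ with probability $1-o(1)$.

**Proof.** Let $k=\lfloor(1/4+\eta)N/s\rfloor$. Let $H$ be a random subset of $X$ of size $\lfloor|X|/2\rfloor$, and give the learner at most $N/100$ uniform samples from $H$. By (i), the optimal expected cost is at most $a+b\eta$.

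Condition on the samples and on the learner's centers. By (iii), at most $0.31N$ points are cheap. So at least $0.17N$ points are neither cheap nor sampled. The unsampled part of $H$ is a uniformly random subset of the unsampled points, of density at least $0.47$. By concentration of the hypergeometric distribution, with probability $1-o(1)$ at least $N/20\ge|H|/5$ points of $H$ are not cheap.

By (ii), the error is then at least $b\delta/5-2b\eta-o(1)\ge b\delta/10$. Fix an $H$ for which this has probability $1-o(1)$, and scale the points into the unit ball. ■

## 6 A Matching Approximation Scheme

We now show that time $k^{O(k)}\operatorname{poly}(n,d)$ suffices in every setting. For $L^2$ this is known [12, 11]. The algorithm combines importance sampling, as in [11], with a stability argument, as in [24]. The cube reduces to $L^1$, since every center can be replaced by the coordinatewise majority of its cluster. Put $q=\max\{p,2\}$. Put $\alpha=q-1$ if $p>1$, and $\alpha=2$ if $p=1$.

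**Lemma 11.** Let $K$ be a ball of radius $R$. Let $(x,\sigma)$ be random, where always $R\le2\sigma$ and $\|x-c\|\le5\sigma$ for all $c\in K$. Put $f(c)=(\|x-c\|/\sigma)^q$ and $\bar f(c)=\mathbb Ef(c)$. If $\hat c$ minimizes over $K$ the sum of $m\ge0$ independent copies of $f$, then
$$\mathbb E\bar f(\hat c)\le\min_K\bar f+O\big((m+1)^{-1/\alpha}\big).$$

**Proof.** Since $f$ is bounded, we may assume that $m\ge1$.

*Case 1: $p>1$.* The norm is uniformly convex [2]: for some $c_p>0$ and all $u,v$,
$$\|(u+v)/2\|^q+c_p\|u-v\|^q\le(\|u\|^q+\|v\|^q)/2 .$$
Take $m+1$ copies $f_j$ of $f$, and put $\Lambda=\sum_j\sigma_j^{-q}$. Let $\tilde c$ minimize their sum $F$ over $K$, and let $\hat c_j$ minimize $F-f_j$. Put $e_j=f_j(\hat c_j)-f_j(\tilde c)$. Then
$$2c_p\Lambda\|\hat c_j-\tilde c\|^q\le F(\hat c_j)-F(\tilde c)\le e_j\le q5^{q-1}\|\hat c_j-\tilde c\|/\sigma_j .$$
Hence $e_j^{q-1}=O(\sigma_j^{-q}/\Lambda)$, so $\sum_je_j^\alpha=O(1)$. The average of the $e_j$ is therefore $O((m+1)^{-1/\alpha})$. Finally, $\mathbb E\bar f(\hat c)=\mathbb Ef_j(\hat c_j)$ for each $j$, and $\mathbb EF(\tilde c)\le(m+1)\min_K\bar f$.

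*Case 2: $p=1$.* Let $o$ be the center of $K$. Map $y$ to the tuple of functions $\psi(y)=(\mathbf 1_{(-\infty,y_j]}-\mathbf 1_{(-\infty,o_j]})_j$ in Hilbert space. Then $\|\psi(x)-\psi(c)\|_2^2=\|x-c\|_1$. So $\|x-c\|_1/\sigma=\langle U,U'_c\rangle$, where
$$U=\big(\|\psi(x)\|_2^2,\ R,\ -2\sqrt R\,\psi(x)\big)/\sigma,\qquad U'_c=\big(1,\ \|\psi(c)\|_2^2/R,\ \psi(c)/\sqrt R\big).$$
Both vectors have norm $O(1)$, and $f(c)=\langle U\otimes U,U'_c\otimes U'_c\rangle$. The empirical mean of $U\otimes U$ is at expected distance $O(m^{-1/2})$ from its expectation. This bounds the deviation of the empirical mean of $f$ from $\bar f$, uniformly on $K$. ■

The algorithm starts from a set $A$ of at most $k$ data points whose cost $\Phi$ is within a constant factor of the optimum. Local search finds such a set in polynomial time [15]. We may assume that $\Phi>0$. Let $a(x)$ be the point of $A$ closest to $x$, and let $n_a$ be the number of points assigned to $a$. Let $r_0$ be the largest power of two with $r_0^z\le\epsilon\Phi/(kn)$.

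> $\text{Clustering}_\epsilon(X)$
>
> $M\leftarrow\lceil k/\epsilon^\alpha\rceil$;
> **for** all $(h_a)\in\{1,\dots,4k\}^A$ **do**
> &emsp;$\forall x$, $\rho_x\leftarrow$ the least power of two with $\rho_x^z\ge2\big(\|x-a(x)\|^z+h_{a(x)}\Phi/(kn_{a(x)})\big)$;
> &emsp;Draw lists $S_0,S$ of $M$ independent points each, with probabilities proportional to $\rho_x^z$;
> &emsp;**for** all $b_1,\dots,b_k\in A\cup S_0$ and powers of two $R_1,\dots,R_k\in[r_0,\,2\max_x\rho_x]$ **do**
> &emsp;&emsp;**for** all ways to discard each entry of $S$ or label it $(i,j)$, with $i\le k$, $j\ge0$, $\sum j\le5M$ **do**
> &emsp;&emsp;&emsp;$\forall i$, $\hat c_i\leftarrow$ a minimizer of $\sum_{x\text{ labeled }(i,j)}(2^j\|x-c\|/\rho_x)^q$ over $\|c-b_i\|\le R_i$;
> Output the centers $\hat c_1,\dots,\hat c_k$ of least cost on $X$.

The minimizations are convex programs. They can be solved to any required precision in polynomial time, and we ignore this error.

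**Theorem 12.** For $k\ge2$ and $0<\epsilon<1$, the above algorithm runs in time $k^{O(k/\epsilon^\alpha)}$ times a polynomial in the input size. With probability at least $4/5$, its cost is within a factor of $1+O(\epsilon)$ of the optimum.

**Proof.** The number of iterations is at most
$$(4k)^k\,(k+M)^k\,O(\log(kn/\epsilon))^k\,(k+1)^M\,2^{6M}.$$
The running time follows from the inequality $y^k\le k^ke^y$.

Let $c_1,\dots,c_k$ be optimal centers, with clusters $C_1,\dots,C_k$ and cost $\mathrm{OPT}$. Let $d_a$ be the distance from $a$ to the closest of them. By the triangle inequality, $\sum_an_ad_a^z\le4\Phi$. Consider the iteration with $h_a=\max\{1,\lceil kn_ad_a^z/\Phi\rceil\}$. In it, $Z=\sum_x\rho_x^z=O(\Phi)$. For $x\in C_i$, put $r_x=\max\{r_0,\|x-c_i\|\}$. Then $r_x\le\rho_x$, $\|a(x)-c_i\|\le2\rho_x$, and $\sum_xr_x^z\le\mathrm{OPT}+\epsilon\Phi$.

Let $b_i$ be the point of $A\cup S_0$ closest to $c_i$. Let $R_i$ be the least power of two that is at least $\max\{r_0,\|b_i-c_i\|\}$. The ball $K_i$ of radius $R_i$ around $b_i$ contains $c_i$, and $R_i\le2\rho_x$ for all $x\in C_i$. Call $x\in C_i$ *inner* if $\|x-c_i\|<\|b_i-c_i\|$, and *outer* otherwise.

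An inner point is closer to $c_i$ than every point of $S_0$. So the expected sum of $\rho_x^z$ over the inner points of $C_i$ is at most $Z/(M+1)$. Each of them is within $5\rho_x$ of every point of $K_i$. Hence the expected cost of all inner points is $O(kZ/M)=O(\epsilon\Phi)$.

Now fix $S_0$. An outer point $x\in C_i$ has $R_i\le2r_x$, so it is within $5r_x$ of every point of $K_i$. Let $\sigma_x=2^{-j_x}\rho_x$ be the least power of two that is at least $r_x$. Put $f_x(c)=(\|x-c\|/\sigma_x)^q$ and $v_x=r_x^{z-q}\sigma_x^q\le2^qr_x^z$. The function $y^{z/q}$ lies below its tangent at $y=r_x^q$, and $\|x-c_i\|\le r_x$. Therefore
$$\|x-c\|^z\le r_x^z+\frac zq\,v_x\big(f_x(c)-f_x(c_i)\big). \tag{5}$$

Consider the following random labeling of $S$. An entry $x$ that is an outer point of $C_i$ gets the label $(i,j_x)$ with probability $v_x/(2^q\rho_x^z)\le2^{-j_x}$. All other entries are discarded. The expected value of $\sum j$ is at most $M/2$, so the algorithm tries this labeling with probability at least $9/10$.

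Let $V_i$ be the sum of $v_x$ over the outer points of $C_i$. The number $m_i$ of entries labeled with $i$ is binomial, with parameters $M$ and $V_i/(2^qZ)$. Hence $\mathbb E(m_i+1)^{-1}\le2^qZ/(MV_i)$. Given $m_i$, these entries are independent, with probabilities $v_x/V_i$. By (5), Lemma 11, and Jensen's inequality, the expected cost of the outer points exceeds $\sum_xr_x^z$ by at most
$$O\Big(\sum_iV_i\big(Z/(MV_i)\big)^{1/\alpha}\Big)=O\big(Z(k/M)^{1/\alpha}\big)=O(\epsilon\Phi).$$
Here we used $\sum_iV_i=O(Z)$ and concavity. The cost is never below $\mathrm{OPT}$. By Markov's inequality, it is at most $(1+O(\epsilon))\mathrm{OPT}$ with probability at least $9/10$. ■

**Corollary 13.** In every setting, and for every fixed $\epsilon>0$, there is a randomized polynomial time $(1+\epsilon)$-approximation for $k=O(\log n/\log\log n)$. There is also a learner that uses $O(k\log k)$ samples and has error at most $\epsilon$ with probability at least $2/3$.

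**Proof.** The first claim is immediate. For the second, let $X$ consist of $n$ samples. Output $A$ if $\Phi\le1$, and otherwise run the above algorithm. Replace any center of norm more than $2$ by the origin. This increases no cost and makes all costs bounded.

The output is determined by at most $k+M$ of the samples, their cluster indices, and at most $k+M$ powers of two, each with $O(n)$ possible values. So it has one of $n^{O(M)}$ descriptions in terms of sample indices. For a fixed description, the remaining samples are independent of the centers.

Apply Hoeffding's inequality to every description, and to the optimal centers of the distribution. If $n$ is a large enough constant multiple of $M\log(M/\epsilon)/\epsilon^2$, then with probability $0.99$ all these empirical costs are within $\epsilon$ of the expected costs. By Theorem 12, the error is then $O(\epsilon)$ with probability at least $0.79$.

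In the cube, run this learner in $L^1$, clip its centers to $[0,1]^d$, and round each coordinate at random without bias. This does not increase the expected cost. By Markov's inequality, the error remains $O(\epsilon)$ with conditional probability $0.9$. Rescaling $\epsilon$ completes the proof. ■
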